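\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\eproof{\hfill$\blacksquare$}

\begin{document}

\title{When Does Peace Require Trade?\\ Networks of Military Alliances and Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackson and Nei showed that purely military alliances are unstable and that gains from trade can stabilize them. We let allies pay each other subsidies that lapse upon conquest, and ask when gains from trade are still needed. Suppose that attackers can pledge to one another a fraction $\theta$ of the payments they would cease to owe their victim. If $\theta=0$, a peaceful and stable network exists without any gains from trade, for every monotone technology of war with no first-strike advantage. When strengths are additive, the defensive advantage is $\gamma$, and any coalition can attack, we find the exact boundary. If $\theta\leq(\gamma-1)/(\gamma+1)$, subsidies alone sustain peace under every distribution of power. Otherwise, an explicit level of bilateral gains from trade sustains peace without subsidies, and no subsidies can prevent war if all pairs fall short of that level by a fixed factor and countries are small. For $\theta=0$ in the same setting, we also characterize the networks of major trading relationships that permit peace, up to an error given by the size of the largest country.
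\end{abstract}

\section{Introduction}

\begin{quote}
\ldots if once you have paid him the Dane-geld, you never get rid of the Dane. \emph{Rudyard Kipling, 1911}
\end{quote}

States have long paid for their security. Britain subsidized Prussia in the Seven Years' War and financed the coalitions against Napoleon. Such a payment creates no surplus, but it gives the recipient a stake in the payer's survival. Can stakes of this kind keep a whole system of countries at peace, or does that take real gains from trade?

The question arises from \citet{jn}. In their main model no nonempty network of purely military alliances is stable. A country keeps only those allies who are pivotal to its defense, and an attacker can recruit any pivotal ally. Trade restores stability, because it makes alliances worth keeping and partners costly to destroy. They read this as pointing to trade as a necessary condition for peace, and they give sufficient conditions for symmetric countries. They mention payments for links as a possible extension but do not study them.

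There is reason to doubt that payments could replace trade. Trade gives each partner a stake in the other. A payment gives a stake to the recipient only, and it gives the payer a reason to want the recipient conquered. So each pair of countries can serve the security of just one of its members, while each country may need half of the world on its side. Moreover, those who owe money to a country may use what they would save by its fall to bribe its defenders. We let $\theta$ denote the fraction of those savings that they can pledge.

Our first result is that the scarcity of pairs is no obstacle unless there is a \emph{first-strike advantage}: a division of the world into two camps such that whichever attacks wins. If there is no such division and $\theta=0$, a peaceful and stable network exists with no gains from trade at all (Theorem \ref{general}). This holds for any number of countries, any spoils of war, and any monotone technology, additive or not.

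Our second result says when trade is needed, and how much (Theorem \ref{boundary}). Let strengths be additive, let $\gamma$ be the defensive advantage, and let any coalition be able to attack. Subsidies sustain peace without trade under every distribution of power if and only if
\[
\theta\leq\frac{\gamma-1}{\gamma+1}.
\]
Beyond this threshold we identify a critical level of gains from trade for each pair, which sums over the world to about $1+1/\gamma$ times the total spoils of war. At that level peace needs no subsidies. If every pair falls short of it by a fixed factor and countries are small, then every network, with every pattern of subsidies, leaves some country open to a profitable attack.

Our third result concerns the pattern of trade in the same setting, with $\theta=0$ and each pair trading either heavily or not at all (Theorem \ref{pattern}). Peace requires every sufficiently powerful bloc to have a certain density of internal trade. This condition is also sufficient, up to a correction for the size of the largest country.

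Throughout, as in \citet{jn}, countries judge an attack by its immediate consequences, and they would rather bear the cost of an alliance than be conquered.

Let us place these results in the literature. \citet{fearon} showed that two informed states can avoid war by bargaining unless they face a commitment problem such as a first-strike advantage; see also \citet{jervis}. Theorem \ref{general} is a many-country counterpart that uses only bilateral agreements. It does not follow from the two-country case, since with three or more countries every division of resources may be blocked by some coalition \citep{jm}. \citet{jordan} and \citet{aes} obtain stability in related settings from foresight about later conflicts, which we do not use. \citet{bj} study network formation with transfers in general. Work on networks and conflict since \citet{jn} includes \citet{konig} on fighting effort, \citet{chl} on inferences about an aggressor's aims, and \citet{jss} on coups. We know of no earlier result on whether transfers can replace trade in this model.

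Several ingredients are borrowed. The use of artificial stakes to support cooperation is due to \citet{williamson}, and the cost of buying a winning coalition is studied by \citet{gs} and \citet{dm}. Our construction uses arcs of a circle, in the spirit of \citet{katona}. Theorem \ref{pattern} adapts the orientation argument of \citet{hakimi} and the rounding method of \citet{lst}.

\section{The Model}

\subsection{Countries, Networks, and Wars}

The countries are $N=\{1,\ldots,n\}$, with $n\geq2$. A network $g$ is a set of unordered pairs $ij$, and $N_i(g)$ is the set of $i$'s allies.

For disjoint nonempty sets $C$ and $D$, write $C\succ D$ if $C$ wins when it attacks $D$. We assume that this \emph{technology} is monotone: the attackers still win if they gain members or the defenders lose members. This covers all of the technologies in \citet{jn}. There is a \emph{first-strike advantage} if $N$ can be partitioned into sets $C$ and $D$ with both $C\succ D$ and $D\succ C$.

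The technology is \emph{additive} if there are strengths $M_i>0$, normalized to sum to one, and a number $\gamma>0$ such that
\[
C\succ D\iff M(C)>\gamma M(D),\qquad\text{where } M(C)=\sum_{i\in C}M_i .
\]
An additive technology with $\gamma\geq1$ has no first-strike advantage.

A \emph{mobilization rule} specifies the family $\mathcal A(g)$ of nonempty coalitions that can organize an attack. We assume that it contains all singletons, and that $C\in\mathcal A(g)$ implies $C\in\mathcal A(g')$ whenever $g'$ contains all of the links of $g$ inside $C$. In the main model of \citet{jn}, attackers gather around one country and may add one link. Thus $C\in\mathcal A(g)$ if some member of $C$ is linked to all but at most one of the others. Mobilization is \emph{free} if $\mathcal A(g)$ contains every coalition, as when attackers can form whatever links they need.

\subsection{Trade, Treaties, and Subsidies}

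An alliance between $i$ and $j$ generates a joint surplus $b_{ij}=b_{ji}$, equal to their gains from trade less their costs of maintaining the alliance. We say that there are \emph{no gains from trade} if $b_{ij}\leq0$ for all pairs.

A treaty divides this surplus. A \emph{system} $(g,s)$ is a network together with numbers $s_{ij}$ such that
\[
s_{ij}+s_{ji}=b_{ij}\ \text{ if } ij\in g,\qquad s_{ij}=s_{ji}=0\ \text{ if } ij\notin g .
\]
Here $s_{ij}$ is $j$'s net payoff from its treaty with $i$, and $j$'s total payoff is $\sum_i s_{ij}$. A conquered country's treaties lapse, so $s_{ij}$ is also what $j$ loses if $i$ falls. We call it $j$'s \emph{stake} in $i$.

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The \emph{subsidy} from $i$ to $j$ is $p_{ij}=\min\{s_{ij}^+,s_{ji}^-\}$. It is positive when $j$ gains from the treaty and $i$ loses. When $b_{ij}=0$, it is simply what $i$ pays $j$.

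\subsection{Vulnerable Countries}

Conquering $i$ yields total spoils $E_i>0$, net of the costs of war, which the attackers may divide as they wish. Attackers with a positive stake in $i$ must be compensated for losing it. Attackers with a negative stake are relieved of a burden, and can pledge a fraction $\theta\in[0,1]$ of that relief toward compensating the others. Let
\[
\phi(x)=x^+-\theta x^- .
\]
Country $i$ is \emph{vulnerable} if there is $C\in\mathcal A(g)$ with $i\notin C$ such that
\[
C\succ\{i\}\cup(N_i(g)\setminus C)\qquad\text{and}\qquad \sum_{k\in C}\phi(s_{ik})<E_i .
\]
We say that $C$ \emph{wins against} $i$ if the first condition holds, and we call the sum the \emph{cost} of $C$. A system is \emph{peaceful} if no country is vulnerable.

The case $\theta=0$ corresponds to \citet{jn}, where each attacker's share of the spoils must cover its own loss, except that our attackers may choose the shares. At $\theta=1$ attackers can make unrestricted binding side payments. For an intermediate case, suppose that stakes are present values of constant streams with discount factor $\delta$, and that only the current installment can be handed over on the spot. Then $\theta=1-\delta$.

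\subsection{Incentives and Stable Systems}

A system is \emph{stable} if it satisfies three conditions.
\begin{itemize}
\item[{\bf T1}] It is peaceful.
\item[{\bf T2}] No unlinked pair can gain from a treaty: $b_{ij}\leq0$ for all $ij\notin g$.
\item[{\bf T3}] No country bears a needless loss. If $s_{ji}<0$, then $i$ would be vulnerable after cancelling its treaty with $j$. It would also be vulnerable after cutting its subsidy by any $\varepsilon\in(0,p_{ij}]$, that is, after lowering $s_{ij}$ and raising $s_{ji}$ by $\varepsilon$.
\end{itemize}
These parallel the three conditions for war and trade stability in \citet{jn}. There is one difference in T3 besides the subsidies. Our countries, when they consider dropping an ally, fear all of the attacks tested in T1, including those that use a new link. Proposition \ref{literal} shows that subsidies can replace trade under the original definition as well.

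\subsection{An Illustration}

Take three equally strong countries with $1\leq\gamma<2$, $\theta<1$, $b_{ij}=0$, and common spoils $E$. Without payments, any two attack the third. Now let 1 pay $t$ to 2, let 2 pay $t$ to 3, and let 3 pay $t$ to 1. The only winning attack joins the victim's payer with its payee, and it costs $(1-\theta)t$. With $t=E/(1-\theta)$ the system is stable, although every country's payments net to zero.

\section{Existence of Stable Networks Without Gains from Trade}

The illustration relies on symmetry. In general, each country needs a set of paid protectors that can hold off everyone else, and no two countries can both be net payers to each other. The next lemma reconciles these demands.

\begin{lemma}\label{circle}
If there is no first-strike advantage, then there are sets $L_i\subset N\setminus\{i\}$ such that (i) $j\in L_i$ implies $i\notin L_j$, and (ii) no coalition disjoint from $L_i\cup\{i\}$ defeats $L_i\cup\{i\}$.
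\end{lemma}

To construct the sets, seat the countries around a circle in any order. Each country hires its clockwise successors, one at a time, until it is safe. Country $i$ hires $j$ when the arc from $i$ up to, but excluding, $j$ cannot withstand the rest of the circle. Country $j$ hires $i$ when the complementary arc cannot. If both happened, there would be a first-strike advantage.

\begin{theorem}\label{general}
Let $\theta=0$, and let the technology be monotone with no first-strike advantage. For every mobilization rule, all spoils $E_i$, and all surpluses $b_{ij}$, there is a stable system with $p_{ij}\leq E_i$ for all $i,j$. In particular, there is one when there are no gains from trade.
\end{theorem}

The condition on the technology is exact in the following sense. It is preserved when countries merge, so it guarantees peace without trade however they are grouped into states. Conversely, suppose that $C\succ D$ and $D\succ C$ for some partition, and merge each side into one country. Without gains from trade, one of the two has a nonpositive stake in the other, and so attacks it. Theorem \ref{boundary} gives a converse with many countries.

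Next we return to the original definition of war and trade stability, in which payoffs $u_i(g)$ and spoils $E_{ik}(g,C)$ are given.

\begin{proposition}\label{literal}
In the model of \citet{jn}, let strengths be equal and additive, let $1\leq\gamma<2$, and let $0<E_{ik}(g,C)\leq\bar E$. Take integers $d\geq1$ and $n$ with $(1+\gamma)d+1<n\leq(1+\gamma)(d+1)$. Suppose that each link costs each party $c>0$ and produces nothing. Suppose also that $i$ pays $t>\bar E+c$ to each of $i+1,\ldots,i+d$ (mod $n$) as long as they are linked. Then the network consisting of these links is war and trade stable in their sense.
\end{proposition}

Such an $n$ exists for every $d$. In this network nothing is traded and each country's transfers net to zero.

\section{Nonexistence and the Amount of Trade That Peace Requires}

We now allow any $\theta$. In the next two theorems the technology is additive and mobilization is free. Define
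\[
q=\frac{\gamma}{1+\gamma},\qquad \theta^*=\frac{\gamma-1}{\gamma+1},\qquad b^*_{ij}=\frac{E_iM_j+E_jM_i}{q},\qquad \mu=\max_iM_i .
\]
A coalition defeats the rest of the world exactly when its strength exceeds $q$.

\subsection{The Exact Boundary}

Suppose that $2d+1$ equal countries each pay $t$ to the next $d$ around a circle. An attack on one of them enlists its $d$ payers, who can pledge $\theta dt$. To win, they must also buy about $\theta^*d$ of its payees, at $t$ each. So in a large world, raising $t$ deters the attack if $\theta<\theta^*$ and finances it if $\theta>\theta^*$. The next theorem shows that this threshold can be attained under every distribution of power, and that among small countries no other design improves on it.

\begin{theorem}\label{boundary}
Let the technology be additive and mobilization be free.
\begin{itemize}
\item[(a)] If $\theta\leq\theta^*$, then a stable system exists for all strengths, spoils, and surpluses. If moreover $\theta<\theta^*$, all $b_{ij}=0$, and $E_i=\lambda M_i$ for some $\lambda>0$, then it can be chosen so that $\sum_jp_{ij}\leq 2E_i/(\theta^*-\theta)$ for each $i$.
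\item[(b)] If $b_{ij}\geq b^*_{ij}$ for all pairs, then for every $\theta$ there is a stable system with no subsidies.
\item[(c)] Let $\theta>\theta^*$, and let $b_{ij}\leq\rho\, b^*_{ij}$ for all pairs, where $0\leq\rho<1$. If
\[
\mu\leq\min\left\{\frac{\theta-\theta^*}{4},\ (1-\rho)q\right\},
\]
then no system is peaceful.
\end{itemize}
\end{theorem}

In particular, let surpluses be $b_{ij}=\rho\,b^*_{ij}$ for some $\rho\geq0$. When spoils are proportional to strength, this is the gravity form in which $b_{ij}$ is proportional to $M_iM_j$. Then a stable system exists for every number of countries and every distribution of power if and only if
\[
\theta\leq\frac{\gamma-1}{\gamma+1}\qquad\text{or}\qquad\rho\geq1 .
\]
So in this family, as countries become small, subsidies are either a complete substitute for trade or no substitute at all. The required level of trade jumps at $\theta^*$ from zero to a level at which trade keeps the peace unaided.

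The bound in (a) does not depend on the number of countries. With $\gamma=3$ and $\theta=0$, for example, a country's gross payments need be no more than four times the spoils from conquering it.

The difficulty in (c) is that countries can pay on very different scales. A country that receives little can protect itself with small payments, and its recipients can then offset these with larger ones. Adding up the conditions for peace does not exclude such hierarchies. The proof assigns each country a scale, given by the price of the marginal defector in an attack on it. It then sums the conditions twice, once in money and once in units of each country's own scale. The Cauchy--Schwarz inequality shows that the two sums are incompatible.

\subsection{Which Trade Networks Keep the Peace}

When $\gamma<1$, small countries need trade even if $\theta=0$, but not every pair has to trade. Let $\Gamma$ be a network of major trading relationships. Define the \emph{trade density} of a nonempty set $S$ as
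\[
\omega(S)=\frac{1}{M(S)^2}\Bigg(\sum_{i\in S}M_i^2+2\sum_{ij\in\Gamma:\ i,j\in S}M_iM_j\Bigg).
\]
This is the probability that two units of strength drawn independently from $S$ belong to the same country or to trading partners.

\begin{theorem}\label{pattern}
Let the technology be additive, mobilization be free, and $\theta=0$. Suppose that $b_{ij}\geq E_i+E_j$ for $ij\in\Gamma$ and that $b_{ij}\leq0$ otherwise. Consider the condition
\begin{equation}\label{density}
\omega(S)\geq1-\frac{2r}{M(S)}\quad\text{for all nonempty } S\subset N .
\end{equation}
If a peaceful system exists, then \eqref{density} holds with $r=q$. If \eqref{density} holds with $r=q-\mu$, then a stable system exists. With equal strengths, a stable system exists if and only if \eqref{density} holds with $r=\lfloor qn\rfloor/n$.
\end{theorem}

The necessary condition constrains only blocs with more than a share $2\gamma/(1+\gamma)$ of world strength. For the world as a whole it requires a trade density of at least $(1-\gamma)/(1+\gamma)$. An offensive advantage creates a shortage of pairs, and trade relieves the shortage by letting one pair protect both of its members.

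\subsection{Shopping for Protectors}

Stability considers one treaty at a time. A country might instead try to replace all of its protectors with cheaper ones. A \emph{revision} by $i$ changes any set of treaties involving $i$. Country $i$ may cancel treaties and cut its own subsidies unilaterally. Any other change with a partner $j$, including a new treaty, needs $j$'s consent. This is given only if $j$'s payoff does not fall and $j$ is not left vulnerable.

\begin{proposition}\label{shopping}
Let mobilization be free and let all $b_{ij}=0$. Suppose either that $\theta=0$ and there is no first-strike advantage, or that the technology is additive and $\theta\leq\theta^*$. Then there is a stable system in which no country has a revision that raises its payoff without leaving it vulnerable.
\end{proposition}

\section{Concluding Remarks}

Trade creates surplus, and it gives countries stakes in one another's survival. Our results separate these two roles. When the defense is strong enough relative to what attackers can promise each other, stakes alone keep the peace, and zero-sum payments can supply them. Otherwise, among small countries that can mobilize freely, surplus is indispensable.

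We have shown that stable systems exist, but not that bargaining will select one. We have also not considered joint renegotiation of many treaties by a group of countries. We impose no budget constraints, although Theorems \ref{general} and \ref{boundary}(a) give bounds on the payments. The nonexistence results use free mobilization, and frictions in organizing attacks may permit peace where those results exclude it. Finally, our attackers do not anticipate that the survivors will rewrite their treaties after a conquest. Whether a similar threshold governs a fully dynamic game remains open.

\section{Appendix: Proofs}

We first show that a peaceful system can be trimmed to a stable one.

\begin{lemma}\label{trim}
Suppose that $\theta=0$ or that mobilization is free. If a system with subsidies $p^0$ is peaceful under free mobilization, then there is a stable system with $p_{ij}\leq p^0_{ij}$ for all $i,j$.
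\end{lemma}

\noindent{\bf Proof of Lemma \ref{trim}:}
Add each missing link with $b_{ij}>0$, dividing its surplus equally. This weakly raises costs and enlarges defenses, and it changes no subsidy. The system remains peaceful under free mobilization, and hence under the given rule. So there are systems that satisfy T1, T2, and $p\leq p^0$.

Among them choose a network $g$ with the fewest links, and then choose $s$ to minimize $\sum p_{ij}$. The minimum exists because the constraints are closed, and because $|s_{ij}|+|s_{ji}|=|b_{ij}|+2(p_{ij}+p_{ji})$ bounds the stakes on each link. It remains to obtain T3 for each treaty with $s_{ji}<0$.

Suppose first that $s_{ij}>0$, so that $p_{ij}>0$. A cut in this subsidy cannot make $j$ or a third country vulnerable. By minimality it therefore makes $i$ vulnerable, say to $C$. After the cut, $j$'s stake in $i$ is still nonnegative. If the treaty is cancelled instead, then $C$ can still mobilize, since $i\notin C$. Its cost is no higher and it faces no additional defenders. So T3 holds for this treaty.

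Suppose next that $s_{ij}\leq0$, so that $b_{ij}<0$. Cancelling the treaty preserves T2 and $p\leq p^0$. By the choice of $g$ it makes some country $h$ vulnerable, say to $C$. A third country's defenders and the stakes in it are unchanged, and no new coalition can mobilize. Hence $h\in\{i,j\}$. Let $h'$ be the other party.

If mobilization is free, then $C\cup\{h'\}$ wins against $h$ before the cancellation, and its cost is no higher because $s_{hh'}\leq0$. This contradicts T1, so no such treaty exists. If $\theta=0$, rewrite each such treaty so that $h$ bears the whole loss: $s_{h'h}=b_{ij}$ and $s_{hh'}=0$. This changes no subsidy and no value of $\phi$, and so it affects no statement about vulnerability. Now only $h$ loses from the treaty, and $h$ would be vulnerable without it. So T3 holds.\eproof

\bigskip
\noindent{\bf Proof of Lemma \ref{circle}:}
For $i\neq j$, let $[i,j)=\{i,i+1,\ldots,j-1\}$, with indices mod $n$. The arcs $[i,j)$ and $[j,i)$ partition $N$. Set
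\[
L_i=\{j\neq i:\ [j,i)\succ[i,j)\}.
\]
Property (i) holds because there is no first-strike advantage. Property (ii) is vacuous if $L_i=N\setminus\{i\}$. Otherwise let $j$ be the first country after $i$ that is not in $L_i$. Then $[i,j)\subset L_i\cup\{i\}$, so any $C$ disjoint from $L_i\cup\{i\}$ lies in $[j,i)$. If $C\succ L_i\cup\{i\}$, then monotonicity gives $[j,i)\succ[i,j)$. This contradicts $j\notin L_i$.\eproof

\bigskip
\noindent{\bf Proof of Theorem \ref{general}:}
Link each $i$ to each $j\in L_i$, with $s_{ij}=E_i$ and $s_{ji}=b_{ij}-E_i$. By Lemma \ref{circle}(i), no pair is assigned terms twice. All subsidies satisfy $p_{ij}\leq E_i$. Since $\theta=0$, we have $\phi\geq0$, so any coalition that meets $L_i$ has cost at least $E_i$ against $i$. Any other coalition faces at least $L_i\cup\{i\}$, and it loses by Lemma \ref{circle}(ii). So the system is peaceful under free mobilization, and Lemma \ref{trim} applies.\eproof

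\bigskip
\noindent{\bf Proof of Proposition \ref{literal}:}
We check conditions ES1--ES3 of \citet{jn}. Since $n>2d+1$, no two countries pay each other. A payee of $i$ loses $t-c>\bar E$ if $i$ falls, and so joins no attack on $i$. Hence, with or without a new link, at most $n-d-1\leq\gamma(d+1)$ attackers face at least $d+1$ defenders, and they lose. A new link also lowers both parties' payoffs by $c$. This gives ES1 and ES2.

For ES3, a payee gains from its link. Suppose that $i$ deletes its link to a payee. The countries other than $i,\ldots,i+d$ form an arc with $n-d-1\leq\gamma(d+1)<2d+2$ members. So a middle member of the arc is linked to all of the others. Each member of the arc strictly gains from conquering $i$. They face $d$ defenders, and $n-d-1>\gamma d$. So the deletion leaves $i$ vulnerable despite trade.\eproof

\bigskip
From here on let $\beta=1-q=(1-\theta^*)/2$. Under an additive technology, a defeated set $D$ satisfies $1-M(D)>\gamma M(D)$, and so $M(D)<\beta$.

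\bigskip
\noindent{\bf Proof of Theorem \ref{boundary}:}

\emph{Part (a).} Apply Lemma \ref{circle} to the additive technology with the same strengths and defensive advantage one. This gives sets $L_i$ satisfying (i) and
\begin{equation}\label{half}
M_i+M(L_i)\geq\tfrac12 .
\end{equation}
The set $\{j:i\in L_j\}$ is disjoint from $L_i\cup\{i\}$, so its strength is at most $1/2$. For a number $K>0$, link each $i$ to each $j\in L_i$, with $s_{ij}=KM_iM_j$ and $s_{ji}=b_{ij}-KM_iM_j$.

Suppose that $C$ wins against $i$. The defenders include $\{i\}\cup(L_i\setminus C)$ and have strength below $\beta$. By \eqref{half},
\[
M(C\cap L_i)>\tfrac12-\beta=\frac{\theta^*}{2}\geq\frac\theta2 .
\]
There are finitely many coalitions, so there is $\eta>0$, independent of $K$, with $M(C\cap L_i)\geq\theta/2+\eta$ in all such cases. The cost of $C$ is then at least
\[
KM_i\Big(\frac\theta2+\eta\Big)-\theta\Big(\frac{KM_i}{2}+\sum_{j\neq i}b_{ij}^-\Big)=KM_i\eta-\theta\sum_{j\neq i}b_{ij}^- .
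\]
For large $K$ this is at least $E_i$ for every $i$, and Lemma \ref{trim} applies. Under the additional assumptions we may take $\eta=(\theta^*-\theta)/2$ and $K=\lambda/\eta$. Then $\sum_jp_{ij}\leq KM_i=2E_i/(\theta^*-\theta)$.

\medskip
\emph{Part (b).} Take the complete network with $s_{ij}=E_iM_j/q+(b_{ij}-b^*_{ij})/2$. A coalition that wins against $i$ has strength above $q$, so its cost exceeds $E_i$. All links are present and all stakes are positive, so T2 and T3 are vacuous.

\medskip
\emph{Part (c).} Suppose that $(g,s)$ is peaceful. Let $\beta'=\beta-2\mu$. The bound on $\mu$ gives
\begin{equation}\label{small}
\beta'\geq\frac{1-\theta}{2}\geq0\qquad\text{and}\qquad\rho(q+\mu)\leq\rho(2-\rho)q<q .
\end{equation}

We first remove the gains from trade. For $k\neq i$, set
\[
m_i=\frac{\rho E_i}{qM_i},\qquad y_{ik}=\frac{s_{ik}}{M_iM_k}-m_i .
\]
Every pair, linked or not, has $s_{ik}+s_{ki}\leq\rho\,b^*_{ik}=M_iM_k(m_i+m_k)$. Therefore
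\begin{equation}\label{anti}
y_{ik}+y_{ki}\leq0 .
\end{equation}

Fix $i$ and list the other countries in increasing order of $y_{ik}$. Let $C_i$ be the shortest initial segment with strength above $q$. It exists because $M_i\leq\mu<\beta$, and it has $M(C_i)\leq q+\mu$. It wins against $i$, so its cost is at least $E_i$. The function $\phi$ is positively homogeneous, and $\phi(m+y)\leq m+\phi(y)$ for $m\geq0$. Hence
\[
E_i\leq M_i\sum_{k\in C_i}M_k\,\phi(m_i+y_{ik})\leq\frac{\rho(q+\mu)}{q}E_i+M_i\sum_{k\in C_i}M_k\,\phi(y_{ik}).
\]
By \eqref{small}, the last sum is strictly positive. That is,
\begin{equation}\label{positive}
\sum_{k\in C_i}M_k\,y_{ik}^+>\theta\sum_{k\in C_i}M_k\,y_{ik}^- .
\end{equation}
In particular, $\tau_i=\max_{k\in C_i}y_{ik}$ is positive.

Now define $T_{ii}=0$ and
\[
T_{ik}=\min\{y_{ik}^+/\tau_i,\ 1\},\qquad a_i=\sum_kM_kT_{ik},\qquad F_i=\sum_kM_k\tau_kT_{ki}.
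\]
By \eqref{anti}, at most one of $T_{ik}$ and $T_{ki}$ is positive, so $T_{ik}+T_{ki}\leq1$.

The countries outside $C_i\cup\{i\}$ have total strength at least $\beta'$. Each of them has $y_{ik}\geq\tau_i$, and so $T_{ik}=1$. The left side of \eqref{positive} is therefore at most $\tau_i(a_i-\beta')$. On the right side, $C_i$ contains every $k$ with $y_{ik}<0$, and \eqref{anti} gives $y_{ik}^-\geq y_{ki}^+\geq\tau_kT_{ki}$ for all $k\neq i$. Hence
\begin{equation}\label{key}
\tau_i(a_i-\beta')>\theta F_i\qquad\text{for every } i .
\end{equation}

Let $U=\sum_iM_i\tau_i$ and $V=\sum_iM_iF_i$. Exchanging the order of summation shows that $V=\sum_iM_i\tau_ia_i$. From $T_{ik}+T_{ki}\leq1$ we also have
\begin{equation}\label{pairs}
\sum_iM_ia_i\leq\frac12,\qquad \sum_iM_i\tau_iF_i=\sum_{i,k}(M_i\tau_i)(M_k\tau_k)T_{ki}\leq\frac{U^2}{2}.
\end{equation}

Multiply \eqref{key} by $M_i$ and sum. This gives $(1-\theta)V>\beta'U\geq(1-\theta)U/2$. So $\theta<1$ and $V>U/2$. By the Cauchy--Schwarz inequality and \eqref{pairs},
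\[
\frac{U^2}{4}<V^2\leq\Big(\sum_iM_i\tau_iF_i\Big)\Big(\sum_i\frac{M_iF_i}{\tau_i}\Big)\leq\frac{U^2}{2}\sum_i\frac{M_iF_i}{\tau_i},
\]
and so $\sum_iM_iF_i/\tau_i>1/2$. Finally, multiply \eqref{key} by $M_i/\tau_i$ and sum:
\[
\frac12\geq\sum_iM_ia_i>\beta'+\theta\sum_i\frac{M_iF_i}{\tau_i}\geq\frac{1-\theta}{2}+\frac\theta2=\frac12 .
\]
This is a contradiction.\eproof

\bigskip
\noindent{\bf Proof of Theorem \ref{pattern}:}
For nonempty $S$, write $\sigma=M(S)$ and
\[
H(S)=\sum_{i\in S}M_i\big(M_i+M(N_i(\Gamma))\big)+\sum_{ij\notin\Gamma:\ \{i,j\}\cap S\neq\emptyset}M_iM_j ,
\]
where the second sum is over unordered pairs of distinct countries. Separating the pairs inside $S$ from those that leave it gives
\[
H(S)=\sigma(1-\sigma)+\sigma^2\,\frac{1+\omega(S)}{2}.
\]
So \eqref{density} is equivalent to $H(S)\geq(1-r)\sigma$ for all $S$.

Suppose that a system is peaceful, and let $L_i=\{j:s_{ij}>0\}$. The countries outside $L_i\cup\{i\}$ can attack $i$ at zero cost, so $M_i+M(L_i)\geq\beta$. For $ij\notin\Gamma$, we cannot have both $j\in L_i$ and $i\in L_j$. Thus
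\[
\beta\sigma\leq\sum_{i\in S}M_i\big(M_i+M(L_i)\big)\leq H(S),
\]
which is \eqref{density} with $r=q$.

For the converse we use the supply--demand theorem \citep{gale}. In a finite bipartite network, nonnegative demands can be met from divisible supplies if no set of customers demands more than the total supply adjacent to it. With integer data, the deliveries can be taken to be integers.

Give each pair $ij\notin\Gamma$ a supply $M_iM_j$, available to $i$ and $j$. Give country $i$ the demand $M_i\big(\beta+\mu-M_i-M(N_i(\Gamma))\big)^+$. Condition \eqref{density} with $r=q-\mu$, applied to sets of countries with positive demand, is the hypothesis of that theorem. So each pair's whole supply can be divided between its members in a way that meets all demands.

Choose such a division with the fewest \emph{split} pairs, meaning pairs in which both shares are positive. The split pairs contain no cycle. Otherwise we could shift equal amounts around the cycle, keeping each country's total fixed, until some share reached zero. So they form a forest. Root each tree, and award each split pair wholly to the member nearer the root. Award every other pair to the member that already holds it. Country $i$ loses its share of at most one pair, and so loses at most $M_i\mu$.

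Let $L_i$ consist of $N_i(\Gamma)$ and $i$'s partners in the pairs awarded to it. Then $M_i+M(L_i)\geq\beta$. Form the complete network, with terms such that $s_{ij}\geq E_i$ for all $j\in L_i$. This is possible on $\Gamma$ because $b_{ij}\geq E_i+E_j$, and off $\Gamma$ because only one of the two stakes is constrained. A coalition that meets $L_i$ costs at least $E_i$, and any other coalition loses. Lemma \ref{trim} then gives a stable system.

With equal strengths, $M_i+M(L_i)\geq\beta$ is equivalent to $M_i+M(L_i)\geq1-\lfloor qn\rfloor/n$. Use this number in place of $\beta$ in the proof of necessity, and in place of $\beta+\mu$ in the demands. Each supply is $1/n^2$ and each demand is an integer multiple of $1/n^2$, so no pair needs to be split.\eproof

\bigskip
\noindent{\bf Proof of Proposition \ref{shopping}:}
Let $\mathcal W_i=\{C\subset N\setminus\{i\}:C\succ N\setminus C\}$, and let $I_i=\sum_jp_{ji}$ denote $i$'s receipts. Adding to an attacking coalition all of the other countries that $i$ does not pay cannot weaken it or raise its cost. Hence $i$ is not vulnerable if and only if
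\begin{equation}\label{safe}
\sum_{j\in C}p_{ij}\geq E_i+\theta I_i\qquad\text{for all } C\in\mathcal W_i .
\end{equation}
Call a vector $x_i=(x_{ij})_{j\neq i}\geq0$ a \emph{cover} if $\sum_{j\in C}x_{ij}\geq1$ for all $C\in\mathcal W_i$, and write $|x_i|=\sum_jx_{ij}$.

We claim that there are covers with $x_{ij}x_{ji}=0$ for all pairs and $\theta|x_i|\leq\kappa$ for all $i$, for some $\kappa<1$. If $\mathcal W_i$ is empty, take $x_i=0$. Otherwise, in the first case of the proposition, let $x_i$ be the indicator of the set $L_i$ from Lemma \ref{circle}. In the second case take $L_i$ as in \eqref{half}. Set $x_{ij}=M_j/z_i$ on $L_i$ and zero elsewhere, where
\[
z_i=\min_{C\in\mathcal W_i}M(C\cap L_i)>M_i+M(L_i)-\beta\geq\theta\big(M_i+M(L_i)\big).
\]
The last inequality uses \eqref{half} and $\beta\leq(1-\theta)/2$. So $\theta|x_i|<1$ for each $i$, which proves the claim.

Fix $\kappa$, and among all such families of covers choose one that minimizes $\sum_i|x_i|$. The constraints are closed, so the minimum is attained. Let $P_i=\{j:x_{ji}>0\}$. Then $x_i$ has the least total among all covers for $i$ that vanish on $P_i$.

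The equations $R_i=E_i+\theta\sum_jR_jx_{ji}$ have a positive solution, since their right side is a contraction in the $\ell^1$ norm that preserves nonnegativity. Let $i$ pay $p_{ij}=R_ix_{ij}$ to $j$, and link exactly the pairs with a positive payment. Then $E_i+\theta I_i=R_i$, so \eqref{safe} holds for all $i$.

Consider a revision by $i$. No country consents to pay $i$ more than before. Nor does any $j\in P_i$ consent to pay less. Its receipts would be no lower, so if it still satisfied \eqref{safe}, its new payments divided by $R_j$ would be a cover vanishing on $P_j$ with a total below $|x_j|$. Thus each treaty with a member of $P_i$ is either kept or cancelled. It follows that $i$'s new receipts satisfy $I'\leq I_i$, and that its new payments vanish on $P_i$.

If $i$ is not vulnerable afterward, then by \eqref{safe} and the minimality of $x_i$ those payments total at least $(E_i+\theta I')|x_i|$. Its new payoff is therefore at most
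\[
(1-\theta|x_i|)I'-E_i|x_i|\ \leq\ (1-\theta|x_i|)I_i-E_i|x_i|\ =\ I_i-R_i|x_i| ,
\]
which is its original payoff. Cancellations and cuts are revisions, so T3 holds, and T2 holds because all $b_{ij}=0$.\eproof

\end{document}
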